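# Enumerating Sufficient Reasons from a Compiled Dual-Rail Encoding: Determinism Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficient reason for a decision of a boolean classifier is a minimal set of feature values that forces this decision. One decision can have many of them, and a user may want to go through the list. Ledaguenel, Capelli and Lagniez showed that compiling the dual-rail encoding of the classifier into d-DNNF makes counting and optimization over abductive explanations tractable. To list sufficient reasons, however, they need a decision-DNNF. We prove that their enumeration result cannot be extended to d-DNNF: under the Exponential Time Hypothesis, there is no output-polynomial algorithm, even if the circuit is structured and the classifier is monotone. In particular, the prime implicants of a d-DNNF cannot be enumerated in output-polynomial time. For structured d-DNNF, we complement our quasi-polynomial lower bound with a quasi-polynomial algorithm that lists the reasons in order of preference. For decision-DNNF, we improve incremental polynomial time to polynomial delay and polynomial space.

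## 1 Introduction

Formal explainability seeks explanations of automated decisions that come with a proof of correctness. Its central notion is the sufficient reason [20]: a subset-minimal part of the input that fixes the output of the classifier. Different reasons for one decision can involve unrelated features, so a single reason may give a misleading picture. This motivates their enumeration. As there can be exponentially many, the running time has to be measured against the number of reasons produced.

Compiling the classifier $f$ does not solve this problem, which is as hard as hypergraph dualization even for OBDDs [6]. Ledaguenel, Capelli and Lagniez [14] propose to compile its dual-rail encoding $f^{\pm}$ instead. They show that a d-DNNF for $f^{\pm}$ supports every algebraic counting query on abductive explanations. Their enumeration theorem has a stronger hypothesis: every disjunction must be a decision on a variable (dec-DNNF). It inherits this hypothesis from the prime implicant algorithm of de Colnet and Marquis [6]. This leaves two questions. Is a d-DNNF for $f^{\pm}$ also enough for enumeration? And can compilation guarantee a delay that does not grow with the number of reasons already listed?

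We answer the first question negatively, under the Exponential Time Hypothesis (ETH), and the second positively. Table 1 gives the results. For structured d-DNNF the lower and upper bounds are both quasi-polynomial. Thus dec-DNNF and d-DNNF, which are interchangeable for counting, optimization and model enumeration, behave very differently on subset-minimal explanations.

| Language of $f^{\pm}$ | Previously known | This paper |
|---|---|---|
| d-DNNF | – | no total time $M^{O((\log M)^c)}$ for $c<1/3$, under ETH (Theorem 6) |
| structured d-DNNF | – | same lower bound; total time $M^{O(\log^2 M)}$ (Theorem 11) |
| dec-DNNF | incremental polynomial time [14] | polynomial delay and polynomial space (Theorem 14) |

*Table 1: Enumerating sufficient reasons. $M$ is the input size plus the number of reasons.*

**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the lower bound. Sections 5 and 6 give the algorithms for structured d-DNNF and dec-DNNF. Section 7 states what remains open.

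## 2 Related works

The prime implicants of an OBDD can be listed in output-polynomial time [15], and those of a dec-DNNF in incremental polynomial time [6]. Both algorithms recurse on the Shannon expansion at decision nodes. We know of no earlier output-sensitive upper or lower bound for d-DNNF or structured d-DNNF.

Hypergraph dualization can be solved in quasi-polynomial time [9]. Kobayashi, Kurita and Wasa [12] recently ruled out output-polynomial time under ETH, and Mary [16] adapted their reduction to bounded dimension. Our reduction shares two features with theirs: it uses low-degree polynomials, and it hides satisfying assignments among subexponentially many short solutions. Reductions of this general shape go back to [13]. Their result does not give ours, because their input is a monotone CNF, and monotone CNFs can require exponential DNNFs [3]. Our instances must stay hard after compilation.

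The algorithms borrow several known ideas. Structured d-DNNFs have low rank across vtree cuts [4, 7]. Computing least-weight bases bottom-up comes from identity testing [1, 19]. The proof of Lemma 10 uses the canonical decision tree familiar from Håstad's switching lemma [10]. Section 6 combines the lifting of prime implicants from [6] with reverse search [2] and geometric amortization [5].

## 3 Preliminaries

**Sets and functions.** We write $[n]=\{1,\dots,n\}$ and identify an instance with the set of variables it sets to $1$. A function is *monotone* if every superset of a model is a model. Its prime implicants then correspond to its inclusion-minimal models. Logarithms are in base $2$.

**Knowledge compilation.** A *d-DNNF* is a circuit of binary $\land$- and $\lor$-nodes over literals and constants, in which the children of each $\land$-node share no variable and the children of each $\lor$-node share no model. It is a *dec-DNNF* if each $\lor$-node is a *decision node* $(\neg X\land v_0)\lor(X\land v_1)$. We then call $v_0$ and $v_1$ its children.

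A *vtree* is a full binary tree whose leaves are the variables. We identify each of its nodes with the set of variables below it. A d-DNNF is *structured* if there is a vtree with the following property: for each $\land$-node whose children both contain variables, some vtree node has the variables of one child in its left subtree and those of the other in its right subtree. A disjunction of pairwise inconsistent OBDDs with a common variable order is a structured d-DNNF.

Conditioning and model counting take polynomial time on d-DNNFs. Two d-DNNFs structured by the same vtree can be conjoined into a d-DNNF in polynomial time [18].

**Dual-rail encoding.** Let $f$ be a function on $X_1,\dots,X_n$. Its *dual-rail encoding* $f^{\pm}$ has variables $X_i^+$ and $X_i^-$. An instance is a model of $f^{\pm}$ if it satisfies $\varkappa=\bigwedge_i(\neg X_i^+\lor\neg X_i^-)$ and the term $\{X_i : X_i^+=1\}\cup\{\neg X_i : X_i^-=1\}$ implies $f$.

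Let $\mathbf x$ be a model of $f$. For $z\subseteq[n]$, put $f^{\mathbf x}(z)=1$ if the literals of $\mathbf x$ indexed by $z$ imply $f$. This function is monotone, and its minimal models are the *sufficient reasons* for $(\mathbf x,f)$. If $f$ is monotone and $\mathbf x=\mathbf 1$, then $f^{\mathbf x}=f$.

**Example 1.** For $f=(X_1\land X_2)\lor(\neg X_1\land X_3)$ and $\mathbf x=\mathbf 1$, the sufficient reasons are $\{1,2\}$ and $\{2,3\}$.

**Lemma 1** ([14, Section 4]). *A circuit for $f^{\mathbf x}$ is obtained from a circuit for $f^{\pm}$ in polynomial time by conditioning and renaming variables.*

These operations preserve the three languages above.

**Enumeration.** We write $N\ge n$ for the input size, and $M$ for $N$ plus the number of solutions. An algorithm is *output-polynomial* if its total time is $M^{O(1)}$. It runs in *incremental polynomial time* if, for every $k$, it produces $k$ solutions or finishes within time $(N+k)^{O(1)}$. It has *polynomial delay* if the time before the first output, between outputs, and after the last output is $N^{O(1)}$. Solutions are never repeated, and the machine model is the RAM.

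**Theorem 2** (Capelli and Strozecki [5]). *Suppose that solutions have polynomial length and can be recognized in polynomial time. Suppose also that a polynomial-space enumerator produces $k$ solutions or finishes within time $k\cdot N^{O(1)}$, for every $k\geq 1$. Then the same solutions can be enumerated with polynomial delay and polynomial space.*

**ETH.** The hypothesis states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\delta n})$. By the sparsification lemma [11], it also excludes time subexponential in the number of clauses. Call a CNF *sparse* if each clause has one to three literals and each variable occurs at most three times. A 3-CNF is made sparse, at linear cost, by giving each occurrence a fresh variable and linking the copies of a variable in a cycle of implications. So under ETH, satisfiability of sparse CNFs with $m$ literal occurrences cannot be decided in time $2^{o(m)}$.

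## 4 Hardness of enumeration using $f^{\pm}$

We turn a sparse CNF into a monotone classifier whose input assigns values to some of the literal occurrences. The classifier accepts every complete assignment. It accepts an incomplete one only when it finds an error in it. Satisfying assignments then become minimal models.

The difficulty is to compile this classifier. A circuit that reads the input clause by clause cannot afford to check that all occurrences of each variable agree. We therefore make the definition of an error depend on the unassigned occurrences. If there are few of them, they serve as evaluation points for short fingerprints of the disagreements. If there are many, they switch off most of the tests.

**Blocks and fingerprints.** Let $\Gamma$ be a sparse CNF with $m$ literal occurrences, where $m$ is sufficiently large. Number the occurrences $1,\dots,m$ so that each clause occupies an interval, and call these numbers *positions*. Put
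$$t=\lceil m^{1/4}\rceil,\qquad g=3t^3\lceil\log m\rceil .$$
Choose a prime $q$ with $m<q\le 2m$, and view the positions as distinct elements of $\mathbb F_q$.

Split the variables of $\Gamma$ into $t^2$ *blocks* of at most $t^2$ variables each. Let $P_b$ be the set of positions of the variables in block $b$, so that $|P_b|\le 3t^2$. List the pairs $(j_1,j_1'),\dots,(j_e,j_e')$ of successive occurrences of a same variable of this block. There are $e\le 2t^2$ of them. For $\alpha:P_b\to\{0,1\}$, define
$$p_{b,\alpha}(Z)=\sum_{i=1}^{e}\bigl(\alpha(j_i)-\alpha(j_i')\bigr)Z^{i-1}\in\mathbb F_q[Z].$$
This polynomial is zero exactly when $\alpha$ gives equal values to all occurrences of each variable. Otherwise it has fewer than $2t^2$ roots.

**Lemma 3.** *In time $2^{O(t\log m)}$, one can compute sets $G_b$ with $P_b\subseteq G_b\subseteq[m]$ and $|G_b|\le g+3t^2$, such that every set of $t$ positions is disjoint from $G_b$ for fewer than $t$ blocks $b$.*

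*Proof.* For each block, draw $g$ positions independently and uniformly. Call a pair consisting of $t$ positions and $t$ blocks *bad* if none of these positions is drawn for any of these blocks. There are at most $m^{2t}$ pairs. Since $t^4\ge m$, each is bad with probability
$$(1-t/m)^{gt}\le e^{-gt^2/m}\le m^{-3t}.$$
The expected number of bad pairs is therefore less than $1$.

Fix the draws one at a time without increasing the conditional expectation. This expectation is a sum of at most $m^{2t}$ terms, each either zero or a power of $1-t/m$, so it can be computed exactly within the stated time. At the end no pair is bad. Let $G_b$ consist of $P_b$ and the positions drawn for $b$. ∎

When $p_{b,\alpha}\ne0$, put
$$R(b,\alpha)=G_b\cup\{j\in[m] : p_{b,\alpha}(j)=0\}.$$
This set has at most $g+5t^2$ elements.

**The classifier.** We use two variables $Y_j^0,Y_j^1$ for each position $j$. The variable $Y_j^a$ says that the variable of $\Gamma$ occurring at $j$ receives the value $a$ there. Position $j$ is *missing* from a set $z$ of variables if $z$ contains neither $Y_j^0$ nor $Y_j^1$.

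**Definition 1.** A set $z$ is a model of $f_\Gamma$ if at least one of the following holds.

- **(a)** For some $j$, it contains both $Y_j^0$ and $Y_j^1$.
- **(b)** For some clause, it contains the falsifying value at every position of that clause.
- **(c)** For some $b$ and $\alpha$ with $p_{b,\alpha}\neq0$, it contains $Y_j^{\alpha(j)}$ for all $j\in P_b$, and no position of $R(b,\alpha)$ is missing.
- **(d)** No position is missing.

Each condition is preserved under supersets. Hence $f_\Gamma$ is monotone, and $\mathbf 1$ is a model.

**Lemma 4.** *Every satisfying assignment of $\Gamma$ is encoded by a minimal model of $f_\Gamma$. There are at most $2^{O(t^3\log m)}$ other minimal models.*

*Proof.* Consider a set that satisfies (d) but not (a). It gives exactly one value to each position. It fails (c) exactly when the occurrences of each variable agree, and it fails (b) exactly when all clauses are satisfied. So the models that satisfy none of (a), (b), (c) are precisely the encodings of satisfying assignments. They are minimal, since a proper subset fails (d) and still fails (a), (b), (c).

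At most $m$ minimal models satisfy (a), and at most $m$ satisfy (b). A minimal model that satisfies (c) for $(b,\alpha)$ has one variable at each position of $R(b,\alpha)$ and no other variable. There are at most $t^2\cdot2^{3t^2}\cdot2^{g+5t^2}$ such sets. ∎

**Lemma 5.** *Structured d-DNNFs for $f_\Gamma$ and for $f_\Gamma^{\pm}$ can be computed in time $2^{O(t^3\log m)}$.*

*Proof.* We partition the instances into $2^{O(t^3\log m)}$ classes on which $f_\Gamma$ is constant. For each class we build an OBDD of size $2^{O(t^3\log m)}$ in the order $Y_1^0,Y_1^1,\dots,Y_m^0,Y_m^1$.

Call $z$ *regular* if it satisfies none of (a), (b), (d). Since clauses occupy intervals, an OBDD of constant width decides regularity. The instances that are not regular form one class, on which $f_\Gamma=1$.

Let $z$ be regular. It has a nonempty set of missing positions and gives one value to every other position. Let $L$ consist of the first $t$ missing positions, or of all of them if there are fewer than $t$. Call a block $b$ *active* if $G_b\cap L=\emptyset$. Only active blocks can witness (c). For a fixed $L$, checking that $z$ gives rise to $L$ only prescribes which of certain positions are missing, and takes constant width. There are two cases.

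*Case 1: $|L|<t$.* Then $L$ is the whole set of missing positions. For each active block $b$, the set $z$ defines an assignment $\alpha_b$ of all of $P_b$, because $P_b\subseteq G_b$. The class of $z$ is specified by $L$ and by the values
$$p_{b,\alpha_b}(j)\qquad(b\text{ active},\ j\in L).$$
Condition (c) holds if and only if, for some active $b$, these values are nonzero for all $j\in L$. Here we use $L\ne\emptyset$: a nonzero value certifies that $p_{b,\alpha_b}\ne0$. So $f_\Gamma$ is constant on the class.

There are at most $t^3$ values, and each is a linear form over $\mathbb F_q$ in the bits $Y_i^1$. An OBDD checks them all by maintaining their partial sums, with width $O(q^{t^3})$. There are at most $(m+1)^tq^{t^3}$ classes of this kind.

*Case 2: $|L|=t$.* By Lemma 3, fewer than $t$ blocks are active, and together they have at most $3t^3$ positions. The class of $z$ is specified by $L$, by the restriction of $z$ to these positions, and by the bit $f_\Gamma(z)$. There are at most $2\cdot m^t\cdot3^{3t^3}$ classes of this kind.

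The restriction is checked with constant width. It determines which active blocks $b$ are fully assigned, by some $\alpha_b$ with $p_{b,\alpha_b}\ne0$. It also determines their sets $R(b,\alpha_b)$. For each such block, the OBDD keeps one bit recording whether it has seen a missing position in $R(b,\alpha_b)$. These bits decide (c), and hence $f_\Gamma(z)$. The width is $O(2^t)$.

All these OBDDs can be built within the stated time. They are pairwise inconsistent and share their order. The disjunction of those on which $f_\Gamma=1$ is therefore a structured d-DNNF for $f_\Gamma$.

A term implies a monotone function exactly when its positive literals form a model. So $f_\Gamma^{\pm}$ is the conjunction of $\varkappa$ with $f_\Gamma$ applied to the variables $Y^+$. In each OBDD, rename every variable $Y$ to $Y^+$, place $Y^-$ just after $Y^+$ in the order, and conjoin with the constant-width OBDD for $\varkappa$. The same disjunction now represents $f_\Gamma^{\pm}$. ∎

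**Theorem 6.** *Assume ETH and let $0\le c<1/3$. No algorithm, given a structured d-DNNF for $f^{\pm}$ and a model $\mathbf x$ of $f$, enumerates the sufficient reasons for $(\mathbf x,f)$ in total time $M^{O((\log M)^c)}$. In particular, no algorithm is output-polynomial. This holds even if $f$ is monotone and $\mathbf x=\mathbf 1$.*

*Proof.* Suppose that such an algorithm exists, and fix a rational $\gamma$ with $\frac34(1+c)<\gamma<1$. Given $\Gamma$, build the circuit for $f_\Gamma^{\pm}$ and run the algorithm with $\mathbf x=\mathbf 1$ for $2^{\lceil m^\gamma\rceil}$ steps. Answer "satisfiable" if it has not finished, or if one of its outputs encodes a satisfying assignment. Otherwise answer "unsatisfiable".

If $\Gamma$ is satisfiable, the answer is correct by Lemma 4. If it is not, Lemmas 4 and 5 give $\log M=O(m^{3/4}\log m)$. The algorithm then needs only $2^{O((m^{3/4}\log m)^{1+c})}$ steps, so for large $m$ it finishes and the answer is again correct. The whole procedure takes time $2^{o(m)}$, which contradicts ETH. ∎

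The same proof, applied to the circuit for $f_\Gamma$, shows that the theorem of de Colnet and Marquis [6] does not extend to d-DNNF.

**Corollary 7.** *Under ETH, the prime implicants of a d-DNNF cannot be enumerated in total time $M^{O((\log M)^c)}$ for any $c<1/3$, even if the circuit is structured and represents a monotone function.*

**Remark 1.** The corollary also holds for sentential decision diagrams [8] that are not required to be compressed. Add a dummy variable as the right child of the vtree root. Use the nonempty classes of Lemma 5 as primes, and the values of $f_\Gamma$ on them as subs.

## 5 Enumeration using a structured d-DNNF

We now show that quasi-polynomial time suffices for structured circuits. By Lemma 1, we may start from a structured d-DNNF for the monotone function $h=f^{\mathbf x}$ on $[n]$, where we assume $n\ge2$. Let $w$ be its number of nodes plus one.

As in [14], preferences are given by dis-utilities of the variables, here nonnegative integers $d_1,\dots,d_n$. Define the *weight*
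$$\omega(z)=\sum_{i\in z}\left(2^{n+1}d_i+2^i\right).$$
Distinct sets have distinct weights, and increasing weight is an order of nondecreasing dis-utility. We will show that each minimal model can be assembled from one precomputed piece and a few lighter minimal models.

**Bases along the vtree.** For a vtree node $A$ and $u\subseteq A$, the *row* of $u$ is the function $h_{A,u}(y)=h(u\cup y)$ on sets $y\subseteq[n]\setminus A$. All linear algebra is over $\mathbb Q$. The next bound is known [4], and we include a short proof.

**Lemma 8.** *For each vtree node $A$, the rows span a space of dimension at most $w$.*

*Proof.* Consider the space $V$ of functions on the subsets of $A$ spanned by the constant $1$ and by the circuit nodes whose variables all lie in $A$. It has dimension at most $w$. Fix the variables outside $A$. We show by induction that every node then computes a function in $V$.

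This is clear for a node whose variables lie all inside $A$ or all outside $A$. A $\lor$-node computes the sum of its children, by determinism. For any remaining $\land$-node, one child contains no variable of $A$: either it has no variables, or the vtree node separating the two children is a strict ancestor of $A$. The node therefore computes a constant multiple of its other child.

So all columns of the matrix $(h(u\cup y))_{u,y}$ lie in $V$, and its rank is at most $w$. ∎

**Definition 2.** A set $u\subseteq A$ is *basic at $A$* if its row is not in the span of the rows of the lighter subsets of $A$. If $A$ is a leaf, let $C_A$ consist of both subsets of $A$. If $A$ has children $A_1,A_2$, let $C_A$ consist of the unions $u_1\cup u_2$ with $u_i$ basic at $A_i$.

The rows of basic sets are independent, so there are at most $w$ basic sets at $A$. By induction on weight, the row of a non-basic set is a combination of rows of lighter basic sets.

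**Lemma 9.** *Every set that is basic at $A$ belongs to $C_A$. All the families $C_A$ can be computed in polynomial time.*

*Proof.* The first claim is clear at leaves. Let $u=u_1\cup u_2$ with $u_i\subseteq A_i$, and suppose that $u_1$ is not basic at $A_1$. Write $h_{A_1,u_1}=\sum_b c_b\,h_{A_1,v_b}$ with $\omega(v_b)<\omega(u_1)$. Fixing the variables of $A_2$ according to $u_2$ gives $h_{A,u}=\sum_b c_b\,h_{A,v_b\cup u_2}$. Each $v_b\cup u_2$ is lighter than $u$, so $u$ is not basic. The case of $u_2$ is symmetric.

We compute the basic sets bottom-up. Scan $C_A$ by increasing weight, and keep a set if its row is independent of those already kept. Independence is decided from the Gram matrix of the rows. Each entry of this matrix counts the models of $h_{A,u}\land h_{A,u'}$. Both conjuncts are d-DNNFs structured by the same vtree, so this takes polynomial time. ∎

**A covering lemma.** The next lemma turns a linear dependence into a union of few sets. It is the step that needs monotonicity, which the dual-rail encoding provides.

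**Lemma 10.** *Let $Y$ be a nonempty finite set, and let $\mathcal T_1,\dots,\mathcal T_w$ be families of subsets of $Y$. Put $F_b(y)=1$ if $y$ contains a member of $\mathcal T_b$, and $F_b(y)=0$ otherwise. Suppose that for some rationals $c_b$,*
$$\sum_{b=1}^w c_bF_b(y)=\begin{cases}1&\text{if }y=Y,\\0&\text{if }y\subsetneq Y.\end{cases}\tag{1}$$
*Let $r=\lfloor\log w\rfloor+1$. Then $Y$ is the union of at most $\lfloor4r\ln|Y|\rfloor+1$ members of $\bigcup_b\mathcal T_b$.*

*Proof.* It suffices to show that for each nonempty $U\subseteq Y$, some member $T$ has $|T\cap U|>|U|/(4r)$. A greedy cover then leaves at most $|Y|e^{-k/(4r)}$ elements uncovered after $k$ steps, which gives the bound.

Suppose that this fails for some $U$. Draw $e_1,\dots,e_r$ independently and uniformly from $U$. For $\beta\in\{0,1\}^r$, put
$$H_b(\beta)=F_b\bigl(Y\setminus\{e_i:\beta_i=0\}\bigr).$$
By (1), whether or not the $e_i$ are distinct,
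$$\sum_b c_bH_b(\beta)=\beta_1\cdots\beta_r.\tag{2}$$

Fix an order on each $\mathcal T_b$. Call $e_i$ *deleted* once $\beta_i$ has been queried and found to be $0$. The following decision tree computes $H_b$.

1. Take the first $T\in\mathcal T_b$ with no deleted element. If there is none, return $0$.
2. If no unqueried index $i$ has $e_i\in T$, return $1$.
3. Query $\beta_i$ for the least such $i$, and go back to step 1.

We bound the probability that this tree has a path with $r$ queries. Fix the order $i_1,\dots,i_r$ of the queries and fix their answers. There are $r!\,2^r$ choices. The set $T$ in use at the $k$-th query is determined by $e_{i_1},\dots,e_{i_{k-1}}$ and the earlier answers, and it must contain $e_{i_k}$. Given the earlier draws, this happens with probability at most $1/(4r)$. So the probability that one of the $w$ trees has depth $r$ is at most
$$w\cdot r!\,2^r\cdot(4r)^{-r}\le w\,2^{-r}<1.$$

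Hence, for some draw, all trees have depth less than $r$. Each $H_b$ is then a multilinear polynomial of degree less than $r$. This contradicts (2), because multilinear representations are unique. ∎

**Example 2.** By inclusion-exclusion, the conjunction of $k$ variables is a linear combination of the $2^k-1$ disjunctions of nonempty subsets of them. The corresponding families contain only singletons, so about $\log w$ members can be necessary.

**Theorem 11.** *Given a structured d-DNNF for $f^{\pm}$, a model $\mathbf x$ of $f$ and dis-utilities $d_1,\dots,d_n$, the sufficient reasons for $(\mathbf x,f)$ can be enumerated in order of nondecreasing dis-utility. After $k$ reasons, the algorithm produces the next one or stops within time $(k+1)^{O(\log N\log n)}\cdot N^{O(1)}$. Its total time is $M^{O(\log^2M)}$.*

*Proof.* Let $r=\lfloor\log w\rfloor+1$ and $\ell=\lfloor4r\ln n\rfloor+1$. We claim that every minimal model $z$ of $h$ has the form
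$$z=u\cup(T_1\setminus A)\cup\dots\cup(T_j\setminus A),\tag{3}$$
where $A$ is a vtree node, $u\in C_A$, $0\le j\le\ell$, and the $T_i$ are minimal models lighter than $z$.

If $z$ is basic at the root, Lemma 9 gives (3) with $j=0$. Otherwise, take a lowest vtree node $A$ at which $u=z\cap A$ is not basic. Then $u\in C_A$. Put $Y=z\setminus A$. If $Y$ is empty, we again take $j=0$. If not, write
$$h_{A,u}=\sum_b c_b\,h_{A,u_b}$$
with at most $w$ sets $u_b$, each lighter than $u$. Restrict this identity to the sets $y\subseteq Y$. As $z$ is a minimal model, its left side is $1$ at $y=Y$ and $0$ elsewhere. By monotonicity, $h_{A,u_b}(y)=1$ if and only if $y$ contains a member of
$$\mathcal T_b=\{T\setminus A : T\text{ is a minimal model of }h,\ T\subseteq u_b\cup Y\}.$$
Each such $T$ satisfies $\omega(T)\le\omega(u_b\cup Y)<\omega(z)$. Lemma 10, with empty families added if needed, now gives (3).

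The algorithm first computes the families $C_A$. Suppose that it has listed the $k$ lightest minimal models. It forms all sets (3) in which the $T_i$ come from this list. There are at most $(k+1)^\ell N^{O(1)}$ of them. It tests each for being a minimal model, using at most $n+1$ evaluations of $h$. It outputs the lightest new minimal model found, and stops if there is none.

By the claim, the lightest unlisted minimal model is always among the candidates. So the algorithm is correct, and the time bounds follow from $\ell=O(\log N\log n)$. ∎

## 6 Enumeration using a dec-DNNF

By Lemma 1, we may start from a dec-DNNF for $h=f^{\mathbf x}$. Write literals as decision nodes, replace inconsistent nodes and nodes without variables by constants, and remove unreachable nodes. Let $w$ now be the number of nodes.

Every node $v$ computes a monotone function $h_v$. Indeed, the function of a child is obtained from that of its parent by fixing the decision variable, or by fixing a model of the sibling. We write $\mathrm{min}(v)$ for the set of minimal models of $h_v$. Membership in this set can be tested in polynomial time.

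**Lifting minimal models.** At an $\land$-node, $\mathrm{min}(v)$ consists of the unions of one minimal model of each child. At a decision node on variable $i$, we have $h_{v_0}\le h_{v_1}$ and
$$\mathrm{min}(v)=\mathrm{min}(v_0)\ \cup\ \{s\cup\{i\} : s\in\mathrm{min}(v_1),\ h_{v_0}(s)=0\}.\tag{4}$$
The maps in the next lemma are the monotone case of the propagation step of [6].

**Lemma 12.** *For each node $v$ and each node $u$ below or equal to $v$, there is a polynomial-time map $\lambda_{u,v}:\mathrm{min}(u)\to\mathrm{min}(v)$ with $\lambda_{u,v}(s)\cap\mathrm{var}(u)=s$. Moreover, for any integer $B\geq 1$, one can compute in time polynomial in $N$ and $B$ a list $L(v)$ for each node, holding $B$ elements of $\mathrm{min}(v)$, or all of them if there are fewer.*

*Proof.* We define the map on single edges and compose along a fixed path. From the $0$-child of a decision node, keep $s$. From the $1$-child, take $s\cup\{i\}$ if $h_{v_0}(s)=0$, and keep $s$ otherwise. In the latter case $s\in\mathrm{min}(v_0)$, since $h_{v_0}\le h_{v_1}$. From a child of an $\land$-node, add a fixed minimal model of its sibling. The stated identity holds on each edge, and it makes the maps injective.

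Compute the lists bottom-up. At a decision node, lift the lists of both children. At an $\land$-node, form all unions from the two lists. If a child's list has $B$ elements, we get at least $B$ distinct elements and keep $B$ of them. Otherwise both lists are complete, and so is the result. ∎

Fix $B=12w$. Call an $\land$-node *large* if the lists of both its children have $B$ elements. At every other $\land$-node, choose a child whose list has fewer than $B$ elements, and is thus complete. Call it the *side* child, and call the other one the *main* child.

**The enumerator.** We define a recursive procedure $E(v)$ that serves *requests*. Each request returns a new element of $\mathrm{min}(v)$ or reports that none is left.

A *pair* is $(u,s)$, where $u$ is below or equal to $v$ and $s\in\mathrm{min}(u)$. Its *image* is $\lambda_{u,v}(s)$. We arrange the pairs in a forest by giving their predecessors.

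- If $u$ decides on $i$, the predecessor is $(u_1,s\setminus\{i\})$ when $i\in s$, and $(u_0,s)$ otherwise.
- If $u$ is an $\land$-node that is not large, with main child $u'$, the predecessor is $(u',s\cap\mathrm{var}(u'))$.
- If $u$ is the constant $\top$ or is large, the pair is a root.

In each case, taking the predecessor restricts $s$ to the variables of a child. The trees have depth at most $w$. The successors of a pair can be listed in a fixed order in polynomial time, using (4) and the lists of side children.

The procedure goes through $\top$ and the large nodes below or equal to $v$ in a fixed order. For each, it generates the roots one at a time, and explores each tree depth-first as soon as its root is generated. On visiting a pair, it outputs the image unless an earlier pair had the same image. Every $z\in\mathrm{min}(v)$ is the image of $(v,z)$, so each is output exactly once.

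The test for an earlier pair takes polynomial time and needs no record of past outputs. Any pair with image $z$ has the form $(u,z\cap\mathrm{var}(u))$. So there are at most $w$ such pairs, and we can compute them together with their chains of predecessors. If two chains end at different circuit nodes, the fixed order of these nodes tells which pair comes first. If they end at the same node $a$, both end at the root $(a,z\cap\mathrm{var}(a))$. The pairs then lie in one tree, and their chains determine their depth-first order.

It remains to generate the roots at a large node with children $u$ and $u'$. List $\mathrm{min}(u)$ as $L(u)$ followed by the outputs of $E(u)$ that are not in $L(u)$. Cut this sequence into *batches* of size $B$, of which the last may be shorter. Do the same for $u'$. For each batch of $u$, go through all batches of $u'$, with a fresh run of $E(u')$, and generate all unions from the two current batches. A batch is loaded only when it is needed.

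The forest may cost $w$ visits per output. The next lemma shows that batching makes up for this factor, so that it does not multiply through the recursion.

**Lemma 13.** *At any time, the number of requests made for a large node is at most $6/B$ times the number of roots already generated for it.*

*Proof.* The first batch of each child costs no request. Loading the first $j$ batches, or finding that the sequence ends sooner, costs at most $jB$ requests, since at most $B$ outputs are skipped. Let $\mu=|\mathrm{min}(u')|\ge B$. A full pass over $u'$ costs at most $\mu+1$ requests.

Suppose that we are in the first batch of $u$ and try to load batch $j\ge2$ of $u'$. We have generated $(j-1)B^2$ roots, and we reach at most $jB\le2(j-1)B$ requests.

Suppose instead that we are loading or using batch $i\ge2$ of $u$. We have generated at least $(i-1)B\mu$ roots, and we reach at most $iB+i(\mu+1)\le6(i-1)\mu$ requests. ∎

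**Theorem 14.** *Given a dec-DNNF for $f^{\pm}$ and a model $\mathbf x$ of $f$, the sufficient reasons for $(\mathbf x,f)$ can be enumerated with polynomial delay and polynomial space.*

*Proof.* Apart from its recursive calls, a run spends time at most $Q=N^{O(1)}$ for each pair visited, each request made and each request served. The bound $Q$ is the same for all nodes. Put $D=6wQ$. We show by induction on $v$ that $E(v)$ serves its first $k$ requests in total time at most $kD$.

While serving them, it makes at most $k$ outputs. The image of every visited pair is among these outputs, so it visits at most $wk$ pairs. In particular, it generates at most $wk$ roots. By Lemma 13, it makes at most $6wk/B=k/2$ recursive requests. By the induction hypothesis, applied to each recursive run, these cost at most $kD/2$ in total. Its own work is at most $(wk+k/2+k)Q\le kD/2$. This proves the time bound.

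Each run stores a depth-first stack, two batches and at most two recursive runs. These two runs work on disjoint nonempty proper subsets of its variables. So at most $2n$ runs exist at any time, and the space is polynomial. Theorem 2, applied to the procedure at the root of the circuit, completes the proof. ∎

## 7 Conclusion

The choice of compilation language determines how well a dual-rail encoding supports the enumeration of sufficient reasons. A dec-DNNF, the format produced by the compiler d4 [17], gives polynomial delay and polynomial space. A structured d-DNNF gives quasi-polynomial time, and under ETH this cannot be improved to output-polynomial time. The same lower bound shows that determinism cannot replace decision nodes in the enumeration of prime implicants.

Two questions remain open. For structured d-DNNF, we have not determined the exact exponent of $M$, which under ETH lies between roughly $(\log M)^{1/3}$ and $\log^2M$. For d-DNNF without structure, we have only the lower bound, and we do not know whether quasi-polynomial time is possible.
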